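\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\theoremstyle{plain}
\newtheorem{theo}[cond]{Theorem}
\newtheorem{cor}[cond]{Corollary}
\newtheorem{lem}[cond]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DoA}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Posterior normality for block maxima under the first-order condition: a dichotomy at tail index zero}
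\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing Bernstein--von Mises theorems for the block maxima method require a rate of convergence to the extreme value limit and a deterministic block size for which the bias does not dominate the standard error. We study the empirical Bayes posterior without these requirements. The $n$ observations are independent and identically distributed in a domain of attraction with tail index $\gamma_0>-1$, the block size satisfies $\log n\ll m\ll n$, and the prior is positive and continuous at the true value. A weak spacing condition is added if the prior of the tail index has unbounded support. For $\gamma_0\ge0$ we prove that, simultaneously over block sizes, the posterior is close in total variation to the normal law given by the maximum likelihood estimator and the observed information. For $-1<\gamma_0<0$ we give an explicit approximation that is valid in the same generality, and show that normality holds exactly when the fitted endpoint lies a diverging number of standard errors above the largest observation. This fails for a smooth distribution at every such $\gamma_0$, so the threshold zero is sharp. A Pareto example shows that the Fisher information cannot replace the observed information.
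\end{abstract}

\section{Introduction}

In the Block Maxima (BM) method a sample of size $n$ is cut into $k$ blocks of length $m$, and a Generalised Extreme Value (GEV) distribution is fitted to the $k$ maxima \citep{coles2001}. The model is correct only in the limit $m\to\infty$, and its support depends on its parameters. For these reasons the general theory of misspecified posteriors \citep{kleijn2012} does not apply. \citet{zhang2021} proved posterior normality for exact GEV samples. For genuine block maxima, \citet{padoan2024} introduced an empirical Bayes posterior and proved contraction rates and a Bernstein--von Mises (BvM) theorem. Their argument is based on contiguity, and it assumes a second-order von Mises condition, a bias condition and, when the bias is not negligible, a bounded density ratio. \citet{carl2025} removed the assumptions on the density and covered mixing time series. They work with tail index $\gamma_0>-1/2$ and, like \citet{dombry2019}, keep a second-order condition and a bias of order at most $k^{-1/2}$.

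There are two reasons to go further. The first is that the bias condition cannot be checked from the data and can be very restrictive. For normal observations it allows only a number of blocks that is a power of $\log n$. The second is that the block size is often selected after inspecting the data \citep[see][for a recent discussion]{belzile2026}, and a theorem for one deterministic sequence of block sizes does not cover this practice. Maximum likelihood is consistent as soon as the domain of attraction condition holds with $\gamma_0>-1$ and $m/\log k\to\infty$ \citep{dombry2015}. It is natural to ask what the posterior looks like in that generality.

We answer this question for independent data, under the condition on the prior stated in Section~\ref{sec:theory}. The first contribution is a BvM theorem for $\gamma_0\ge0$ with no second-order condition, no bias condition and no density. It holds simultaneously over any range of block sizes with $\log n\ll m\ll n$, and therefore for every data-driven choice in that range. The second contribution treats $-1<\gamma_0<0$ in the same generality. We describe the posterior explicitly and give an observable criterion that is necessary and sufficient for normality. The third consists of two examples. One shows that normality can fail at every $\gamma_0\in(-1,0)$, including the range $\gamma_0>-1/2$ in which the GEV model is regular. The other shows that our theorem holds in situations where the usual statement with the Fisher information is false. Under the second-order and bias conditions, the BvM theorem of Padoan and Rizzelli follows as a corollary. Our results describe the posterior around the Maximum Likelihood Estimator (MLE). They do not assert frequentist coverage of the true parameter, which cannot be expected when the bias dominates.

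Contiguity is not available here, and a single block may carry more observed information than all the others together. We therefore argue sample by sample, in the tradition of \citet{chen1985} and \citet{miller2021}. We show that in the coordinates of the Poisson--generalised Pareto model \citep[Ch.~7]{coles2001} the log-likelihood is strongly concave on a convex set containing its high values. Near its maximum it is also self-concordant in the sense of \citet{nesterov1994}, with a constant that tends to zero if $\gamma_0\ge0$. See \citet{bach2010} for self-concordance in statistics and \citet{brunel2026} for log-concave posteriors. Our consistency step adapts \citet{dombry2015}, and large values of the shape are handled in the spirit of \citet{northrop2016} and \citet{zhang2021}. Non-normal limits are classical in well-specified endpoint models corresponding to $\gamma_0<-1/2$ \citep{ibragimov1981,smith1985,hall2005}. Normal--gamma posterior limits were obtained by \citet{bochkina2014} for parameters on the boundary of the parameter space.

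Section~\ref{sec:background} describes the setting and the posterior. Section~\ref{sec:theory} states the results for the GEV parameters and for return levels. All proofs are in Section~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Setting and notation}

Let $G_\gamma(x)=\exp\{-(1+\gamma x)_+^{-1/\gamma}\}$. Here and below, formulas at $\gamma=0$ are read by continuity. For $\theta=(\gamma,\mu,\sigma)$ in $\Theta=(-1,\infty)\times\R\times(0,\infty)$, let $g_\theta$ be the density of $G_\gamma((\cdot-\mu)/\sigma)$ and put $\ell_\theta=\log g_\theta$.

The observations $X_1,\dots,X_n$ are independent and identically distributed (iid) with distribution $F_0\in\DoA(G_{\gamma_0})$, where $\gamma_0>-1$. With $V(t)=F_0^{\leftarrow}(e^{-1/t})$, this \emph{first-order condition} means that, for a positive function $a$,
\begin{equation}\label{eq:first}
\lim_{t\to\infty}\frac{V(ty)-V(t)}{a(t)}=\frac{y^{\gamma_0}-1}{\gamma_0},\qquad y>0.
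\end{equation}
We take $a=\gamma_0V$ if $\gamma_0>0$ and $a=-\gamma_0(V(\infty)-V)$ if $\gamma_0<0$ \citep[Ch.~1]{dehaan2006}. Any other choice is asymptotically equivalent and leads to the same statements. Put $b_m=V(m)$, $a_m=a(m)$ and
\[
\nu_m(\theta)=\Big(\gamma,\frac{\mu-b_m}{a_m},\frac{\sigma}{a_m}\Big),\qquad \theta_0=(\gamma_0,0,1).
\]
The block size ranges over a deterministic nonempty set of integers $\cM_n$ with
\begin{equation}\label{eq:range}
\min\cM_n/\log n\to\infty,\qquad \max\cM_n/n\to0.
\end{equation}
For $m\in\cM_n$ we always write $k=\lfloor n/m\rfloor$ and $M_{m,i}=\max\{X_j:(i-1)m<j\le im\}$, $i\le k$. We denote total variation distance by $\tv$, the Euclidean norm by $|\cdot|$ and the operator norm by $\|\cdot\|$.

\subsection{Inference}

The log-likelihood is $l_m(\theta)=\sum_{i\le k}\ell_\theta(M_{m,i})$. Given estimators $\wh b_m$ and $\wh a_m$ of the norming constants, the prior of \citet{padoan2024} and the associated posterior are
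\begin{equation}\label{eq:prior}
\pi_m(\theta)=\pi_{\rm sh}(\gamma)\,\pi_{\rm loc}\Big(\frac{\mu-\wh b_m}{\wh a_m}\Big)\pi_{\rm sc}\Big(\frac{\sigma}{\wh a_m}\Big)\frac1{\wh a_m^2},
\qquad
\Psi_m(B)=\frac{\int_Be^{l_m}\pi_m\dd\theta}{\int_\Theta e^{l_m}\pi_m\dd\theta}.
\end{equation}
The likelihood is unbounded for very large $\gamma$. We therefore fix any $\gamma^*>\gamma_0$ and let the MLE $\wh\theta_m$ maximise $l_m$ over $\Theta\cap\{\gamma\le\gamma^*\}$. The proofs show that, with probability tending to one, it coincides with any consistent root of the likelihood equations, so the value of $\gamma^*$ is immaterial. The posterior is not truncated. The observed information is $\wh J_m=-\nabla^2l_m(\wh\theta_m)$.

\section{Theory under the First-Order Condition}\label{sec:theory}

\subsection{GEV parameters: asymptotic shape of the posterior}

\begin{cond}\label{cond:prior}
The prior \eqref{eq:prior} satisfies the following.
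\begin{enumerate}
\item $\pi_{\rm sh}$, $\pi_{\rm loc}$ and $\pi_{\rm sc}$ are probability densities on $(-1,\infty)$, $\R$ and $(0,\infty)$. They are positive and continuous at $\gamma_0$, $0$ and $1$, respectively.
\item $\max_{m\in\cM_n}\{|\wh a_m/a_m-1|+|\wh b_m-b_m|/a_m\}=o_p(1)$.
\item Either $\pi_{\rm sh}$ has bounded support, or $\pi_{\rm loc}$ is bounded and there are $c,p>0$ such that, for all large $t$,
\begin{equation}\label{eq:spacing}
V(ty)-V(t)\ge c\,a(t)(y-1)^p,\qquad 1\le y\le2.
\end{equation}
\end{enumerate}
\end{cond}

Continuity of $\pi_{\rm loc}$ and $\pi_{\rm sc}$ is not listed in Condition 3.2 of \citet{padoan2024}, although the prior they recommend has it. It cannot be omitted, because a jump of the prior located at the MLE persists in the posterior. Part (b) holds for the MLE, by Theorem~\ref{theo:contraction}(a) below. Inequality \eqref{eq:spacing} serves only to exclude near ties. It holds with $p=1$ whenever $V$ has a regularly varying derivative, and in particular under the von Mises condition of that paper. Some restriction on ties is needed: if the three smallest maxima coincide, the likelihood integrated over $\mu$ is at least of order $\sigma^{-2+(k-3)/\gamma}$ as $\sigma\to0$, and the posterior can be improper. When $\pi_{\rm sh}$ has bounded support, nothing beyond \eqref{eq:first} is asked of $F_0$, which may be discrete.

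Throughout this section the data are iid, \eqref{eq:first} holds with $\gamma_0>-1$, and \eqref{eq:range} and Condition~\ref{cond:prior} are in force. We begin with contraction.

\begin{theo}\label{theo:contraction}
\begin{enumerate}
\item With probability tending to one, for all $m\in\cM_n$ the MLE exists and is unique, and $\wh J_m$ is positive definite. Moreover $\max_{m\in\cM_n}|\nu_m(\wh\theta_m)-\theta_0|=o_p(1)$. This part does not use Condition~\ref{cond:prior}.
\item There are constants $c,C>0$ such that, with probability tending to one, for all $m\in\cM_n$ the posterior is proper and
\[
\Psi_m\big(\sqrt k\,|\nu_m(\theta)-\nu_m(\wh\theta_m)|>R\big)\le Ce^{-cR^2},\qquad 0\le R\le\sqrt k.
\]
\end{enumerate}
\end{theo}

The next statement is our main result.

\begin{theo}\label{theo:bvm}
If $\gamma_0\ge0$, then
\[
\max_{m\in\cM_n}\tv\big(\Psi_m,\ \cN(\wh\theta_m,\wh J_m^{-1})\big)=o_p(1).
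\]
\end{theo}

In particular, the ellipsoid $\{(\theta-\wh\theta_m)^\top\wh J_m(\theta-\wh\theta_m)\le\chi^2_{3,1-\alpha}\}$ has credibility $1-\alpha+o_p(1)$, however $m\in\cM_n$ is selected and however slow the convergence in \eqref{eq:first} is.

Now let $\gamma_0<0$ and put $\beta=-1/\gamma_0-1>0$. The upper endpoint of the GEV law is $\omega(\theta)=\mu-\sigma/\gamma$. Order the maxima as $M_{(1)}\ge M_{(2)}\ge\cdots$, and define
\[
\wh\omega=\omega(\wh\theta_m),\qquad
\wh\tau^2=\nabla\omega(\wh\theta_m)^\top\wh J_m^{-1}\nabla\omega(\wh\theta_m),\qquad
\lambda_{m,i}=\frac{\wh\tau}{\wh\omega-M_{(i)}}.
\]
Thus $1/\lambda_{m,1}$ is the distance from the largest maximum to the fitted endpoint, measured in standard errors. For a finite or square-summable sequence $\lambda$ of nonnegative numbers, let $\cH_\lambda$ be the law on $\R$ with density proportional to
\begin{equation}\label{eq:H}
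\exp\Big\{-\Big(1-\beta\sum_i\lambda_i^2\Big)_+\frac{v^2}2\Big\}\prod_i\big\{(1+\lambda_iv)_+\,e^{-\lambda_iv}\big\}^{\beta}.
\end{equation}
Let $T_m$ be any square matrix with $T_mT_m^\top=\wh J_m^{-1}$ and $T_m^\top\nabla\omega(\wh\theta_m)=(\wh\tau,0,0)^\top$. Write $\Psi_m^\circ$ for the posterior law of $T_m^{-1}(\theta-\wh\theta_m)$. Its first coordinate is the linearised and standardised endpoint.

\begin{theo}\label{theo:negative}
Let $-1<\gamma_0<0$.
\begin{enumerate}
\item With $\lambda_m=(\lambda_{m,i}:i\le\lceil\sqrt k\rceil)$,
\[
\max_{m\in\cM_n}\tv\big(\Psi_m^\circ,\ \cH_{\lambda_m}\otimes\cN(0,1)\otimes\cN(0,1)\big)=o_p(1).
\]
\item For any, possibly random, sequence $m\in\cM_n$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\lambda_{m,1}=o_p(1)$;
\item $\tv(\Psi_m,\cN(\wh\theta_m,\wh J_m^{-1}))=o_p(1)$;
\item the total variation distance from $\Psi_m$ to the set of all normal laws is $o_p(1)$.
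\end{enumerate}
\end{enumerate}
\end{theo}

The following examples show that Theorem~\ref{theo:bvm} cannot be improved in two natural ways. For $\gamma_0>-1/2$, let $I_0$ be the Fisher information of the GEV model at $\theta_0$.

\begin{theo}\label{theo:examples}
Let $\cM_n=\{m\}$.
\begin{enumerate}
\item Let $-1<\gamma_0<0$ and $F_0(x)=1/(1+|x|^{-1/\gamma_0})$ for $x<0$. Suppose that $m\log k=o(k^{\min(|\gamma_0|,1-|\gamma_0|)})$. Then $\beta\lambda_{m,1}^2\to1$ in probability. The posterior law of
\[
\beta\,\frac{\omega(\theta)-M_{(1)}}{\wh\omega-M_{(1)}}
\]
converges in total variation, in probability, to the gamma law with shape $-1/\gamma_0$ and unit rate.
\item Let $\gamma_0>1$ and $F_0(x)=1-x^{-1/\gamma_0}$ for $x\ge1$. Suppose that $m=o((\log n)^{\gamma_0})$. Then the total variation distance between the posterior law of $\sqrt k(\nu_m(\theta)-\theta_0)$ and $\cN(h,I_0^{-1})$ tends to one in probability, uniformly in $h\in\R^3$.
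\end{enumerate}
\end{theo}

Both sets of block sizes are compatible with \eqref{eq:range}. By part (a), for a given $\gamma_0>-1$, posterior normality holds on the whole domain of attraction and for all ranges \eqref{eq:range} if and only if $\gamma_0\ge0$. In part (b) the posterior is asymptotically normal by Theorem~\ref{theo:bvm}, but in one direction it contracts faster than $k^{-1/2}$.

We now return to the earlier setting. The \emph{second-order condition} requires that, for some $\rho\le0$, some choice of $a$ and a function $A(t)\to0$ of constant sign, the difference between the two sides of \eqref{eq:first}, divided by $A(t)$, converges to $\int_1^ys^{\gamma_0-1}\int_1^su^{\rho-1}\dd u\dd s$. Let $S_k=k^{-1/2}\sum_{i\le k}\nabla\ell_{\theta_0}((M_{m,i}-b_m)/a_m)$.

\begin{cor}\label{cor:classical}
Let $\cM_n=\{m\}$ with $m,k\to\infty$. Suppose that $\gamma_0>-1/2$, that the second-order condition holds, and that $\sqrt kA(m)$ has a finite limit. Then \eqref{eq:range} is automatic, and the posterior law of $\sqrt k(\nu_m(\theta)-\theta_0)$ is at total variation distance $o_p(1)$ from $\cN(I_0^{-1}S_k,I_0^{-1})$.
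\end{cor}

This is the conclusion of Theorem 3.4 of \citet{padoan2024}, and of the BvM theorem of \citet{carl2025} for independent data.

\subsection{Return levels: asymptotic shape of the posterior}

For a fixed exceedance probability $p\in(0,1)$, the GEV return level is
\[
q_p(\theta)=\mu+\sigma\,\frac{(-\log(1-p))^{-\gamma}-1}{\gamma}.
\]
Let $\Omega_m$ be its posterior law.

\begin{cor}\label{cor:levels}
If $\gamma_0\ge0$, then
\[
\max_{m\in\cM_n}\tv\Big(\Omega_m,\ \cN\big(q_p(\wh\theta_m),\nabla q_p(\wh\theta_m)^\top\wh J_m^{-1}\nabla q_p(\wh\theta_m)\big)\Big)=o_p(1).
\]
\end{cor}

Equal-tailed credible intervals for return levels therefore agree to first order with the delta-method intervals, also after the block size has been selected from the data.

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to deterministic samples}

The MLE, the observed information and the posterior are equivariant under $\nu_m$. From now on the data are $x_i=(M_{m,i}-b_m)/a_m$ and $\theta$ is the normalised parameter. Write $P_k$ for the empirical measure of the $x_i$, $G=G_{\gamma_0}$, $Pf=\int f\dd P$, $\log^-u=\max(0,-\log u)$ and $z(x)=\gamma_0^{-1}\log(1+\gamma_0x)$.

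A deterministic sequence of samples and priors, with $k\to\infty$, is called \emph{regular} if it has the following properties.
\begin{enumerate}[label=(D\arabic*)]
\item $P_k\to G$ weakly.
\item $1+\gamma_0x_i>0$ for all $i$ and all large $k$, and $P_k(e^{-2z}+|z|^3)=O(1)$.
\item The prior has the form \eqref{eq:prior} with $(\wh b,\wh a)\to(0,1)$. If $\pi_{\rm sh}$ has unbounded support, then for large $k$ the minimum $x_{\min}$ is attained once and $\sum_{x_i\ne x_{\min}}\log^-(x_i-x_{\min})\le C_1k$.
\end{enumerate}

\begin{lem}\label{lem:regular}
There is a constant $C_1$ such that every subsequence of $n$ has a further subsequence along which, almost surely, every choice $m=m_n\in\cM_n$ gives a regular sequence.
\end{lem}

\begin{proof}
We may take $X_j=V(1/\xi_j)$ with iid standard exponential $\xi_j$. Then $M_{m,i}=V(m/E_{m,i})$, where $E_{m,i}$ is $m$ times the minimum of the $\xi_j$ in block $i$ and is standard exponential. Let $E$ denote a variable with this law.

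\emph{Step 1.} Let $f\ge0$ be monotone with $\E\{f(E/2)^4+f(2E)^4\}<\infty$. We claim that
\begin{equation}\label{eq:ulln}
\max_{m\in\cM_n}\Big|\frac1k\sum_{i\le k}f(E_{m,i})-\E f(E)\Big|=o_p(1).
\end{equation}
The block sizes with a given $k$ lie in $(n/(k+1),n/k]$. Split this interval into $j\ge3$ equal parts, and let $m'\le m''$ be the extreme integers in one part. Then $k(m''-m')\le m'/j$. For $m'\le m\le m''$, block $i$ contains $I_i=((i-1)m'',im']$ and is contained in $O_i=((i-1)m',im'']$. Hence
\[
m'\min_{O_i}\xi\le E_{m,i}\le m''\min_{I_i}\xi .
\]
Each bound is a $1$-dependent sequence of exponential variables with means between $j/(j+1)$ and $(j+1)/(j-1)$. By the fourth moment inequality, the average of $f$ over either sequence deviates from its mean by more than $\varepsilon$ with probability at most $C\varepsilon^{-4}k^{-2}$. For large $j$ these means are within $\varepsilon$ of $\E f(E)$. Summing over the $j$ parts and over $k\ge\lfloor n/\max\cM_n\rfloor\to\infty$ proves \eqref{eq:ulln}.

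\emph{Step 2.} Apply \eqref{eq:ulln} to indicators of half-lines with rational endpoints. Since \eqref{eq:first} holds locally uniformly, (D1) follows along a subsequence.

For fixed $t_0$, the probability that $m/E_{m,i}<t_0$ for some $m\in\cM_n$ and some $i$ is at most $n^2\exp(-\min\cM_n/t_0)\to0$. Outside this event, with $t_0$ large, Potter's bounds apply \citep[Proposition B.1.9 and Theorem B.2.18]{dehaan2006}. They give $|z(x_i)|\le1+2|\log E_{m,i}|$ if $\gamma_0\neq0$, and in all cases $|z(x_i)|\le C(E_{m,i}^{1/15}+E_{m,i}^{-1/15})$. Also $z(x_i)\ge0$ if $E_{m,i}\le1$. Thus
\[
e^{-2z(x_i)}+|z(x_i)|^3\le C\big(e^{E_{m,i}/10}+E_{m,i}^{-1/5}\big),
\]
and \eqref{eq:ulln} gives (D2).

\emph{Step 3.} The first part of (D3) is Condition~\ref{cond:prior}(b). For the second, assume \eqref{eq:spacing} and write $E_i=E_{m,i}$, $E^*=\max_iE_i$ and $E_i'=\min(E^*,2E_i)$. Apply \eqref{eq:spacing} with $t=m/E_i'$ and $y=E_i'/E_i$, and Potter's bounds for $a$. For $E_i\ne E^*$ this gives
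\[
\log^-(x_i-x_{\min})\le C\{1+|\log E_i|+\log^-(E^*-E_i)\}.
\]
The average of $|\log E_i|$ is controlled by \eqref{eq:ulln}. For the last term, recall that the normalised spacings $\mathsf e_b=(n-b+1)(\xi_{b:n}-\xi_{b-1:n})$, $b\le n$, are iid standard exponential. For a given $k$, the following hold outside an event of probability $O(k^{-2})$:
\begin{enumerate}[label=(\roman*)]
\item $\mathsf e_b\ge k^{-4}$ for $b\le k^2$;
\item $\mathsf e_{b-l+1}+\dots+\mathsf e_b\ge l/2$ for $\sqrt k\le l\le b\le k^2$;
\item for every $m\in\cM_n$ with this $k$, each block minimum has rank at most $k^2$ among the $\xi_j$.
\end{enumerate}
Here (i) is a union bound and (ii) follows from Chernoff's inequality. For (iii), cut $\{1,\dots,n\}$ into cells of length $\lfloor n/(2k+2)\rfloor$. Each block contains a full cell, there are $O(k)$ cells, and a cell misses the $k^2$ smallest values with probability at most $e^{-k/8}$. Summing over $k$, (i)--(iii) hold for all relevant $k$ with probability tending to one.

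On that event, since $m/n\ge1/(2k)$, the $l$-th value below $E^*$ is at distance at least $k^{-5}/2$ from $E^*$, and at least $l/(4k)$ if $l\ge\sqrt k$. Therefore
\[
\sum_{E_i\ne E^*}\log^-(E^*-E_i)\le\sqrt k\log(2k^5)+\sum_{l\le k}\log(4k/l)\le Ck .
\]
Only countably many convergences in probability have been used, so they all hold almost surely along a further subsequence.
\end{proof}

It now suffices to prove the uniform statements for regular sequences. Indeed, in Lemma~\ref{lem:regular} one may choose $m_n$ where the error is largest, or where the assertion fails. In Sections~\ref{sec:concave}--\ref{sec:main} the sequence is regular, $k$ is large, and no randomness is involved. Property (D3) is used only in Section~\ref{sec:main}.

\subsection{Concavity of the log-likelihood}\label{sec:concave}

Put $\ell^*=G\ell_{\theta_0}$. Since $\ell_{\theta_0}=-(1+\gamma_0)z-e^{-z}$, (D1) and (D2) give $P_k\ell_{\theta_0}\to\ell^*$.

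\begin{lem}\label{lem:wald}
For every $\gamma^*>\gamma_0$ and every open neighbourhood $N$ of $\theta_0$ there is $\delta>0$, not depending on the sequence, such that for large $k$ we have $P_k\ell_\theta<\ell^*-\delta$ whenever $\theta\notin N$ and $\gamma\le\gamma^*$.
\end{lem}

\begin{proof}
We may assume $\gamma^*\ge1$. Put $\kappa=1/(4\gamma^*)$. For $-1\le\gamma\le\gamma^*$, the standard GEV density at $u=(t^{-\gamma}-1)/\gamma$ equals $t^{1+\gamma}e^{-t}$, and it is at most $C(1+|u|)^{-1-\kappa}$. Indeed, $|u|\le t$ if $t\ge1$, and $u\le2$ if $t<1$ and $\gamma\le-1/2$. In the remaining case $1+u\le t^{-\gamma_+}(1-\log t)$ and the density is at most $t^{1/2+\gamma_+}$. Hence
\[
\ell_\theta(x)\le C+\kappa\log\sigma-(1+\kappa)\log(\sigma+|x-\mu|).
\]
Take any sequence $\theta_k$ with $\gamma_k\in[-1,\gamma^*]$. By (D1) there is $\varepsilon>0$ such that, for large $k$, every interval of length $2\varepsilon$ has $P_k$-mass below $\kappa/(2+2\kappa)$. So $P_k\ell_{\theta_k}\to-\infty$ if $\sigma_k\to0$. The same holds if $\sigma_k\to\infty$ and, by tightness, if $|\mu_k|\to\infty$ with $\log\sigma_k$ bounded.

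Otherwise a subsequence converges to some $\theta\in[-1,\gamma^*]\times\R\times(0,\infty)$. The functions $\ell_{\theta_k}$ are then uniformly bounded above, and $\ell_{\theta_k}(x_k)\to\ell_\theta(x)$ whenever $x_k\to x$ and $x$ is not an endpoint of $g_\theta$. Skorokhod's representation and Fatou's lemma give $\limsup P_k\ell_{\theta_k}\le G\ell_\theta$. By identifiability, $G\ell_\theta<\ell^*$ unless $\theta=\theta_0$. The same argument with $G$ in place of $P_k$ shows that the supremum of $G\ell_\theta$ outside $N$ is below $\ell^*$. Any $\delta>0$ smaller than this gap will do.
\end{proof}

Near $\theta_0$ we use the coordinates $\varphi=(\gamma,s,\eta)$ defined by
\[
\sigma=se^{\gamma\eta},\qquad \mu=s(e^{\gamma\eta}-1)/\gamma .
\]
This is a smooth change of coordinates, and $\theta_0$ corresponds to $\varphi_0=(\gamma_0,1,0)$. Call $x$ \emph{feasible} if $s+\gamma x>0$. For such $x$,
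\[
\ell=-\log s+\eta-(1+\gamma)y-t,\qquad y=\int_0^x\frac{\dd v}{s+\gamma v},\qquad t=e^{\eta-y},
\]
and the GEV distribution function is $e^{-t}$. At $\varphi_0$ we have $y=z$.

Let $D$ be the derivative in a direction $d=(d_\gamma,d_s,d_\eta)$, and put
\[
r(v)=\frac{d_s+d_\gamma v}{s+\gamma v},\qquad R_j=\int_0^x\frac{r(v)^j\dd v}{s+\gamma v},\qquad B=d_\eta+R_1,\qquad W=tB^2+(1+t)|R_2|.
\]
Then $Dy=-R_1$, $DR_j=-(j+1)R_{j+1}$ and $Dt=tB$. Therefore
\begin{align}
D\ell&=-d_s/s+(1-t)d_\eta-d_\gamma y+(1+\gamma-t)R_1,\label{eq:D1}\\
Q:=-D^2\ell&=tB^2+2(1+\gamma-t)R_2-2d_\gamma R_1-d_s^2/s^2,\label{eq:D2}\\
D^3\ell&=-2d_s^3/s^3-6d_\gamma R_2+6(1+\gamma-t)R_3-tB(B^2-6R_2).\label{eq:D3}
\end{align}
Note that $R_2$ has the sign of $y$, and that $R_1^2\le|y||R_2|$ by the Cauchy--Schwarz inequality.

We work in a ball $N_0$ around $\varphi_0$ on which $1+\gamma\ge(1+\gamma_0)/2$, $\gamma<\gamma^*$, $2/3\le s\le2$, $|\eta|\le1$ and, if $\gamma_0\ne0$, $|\gamma-\gamma_0|\le|\gamma_0|/3$. There are $L_0\ge1$ and $c_0\in(0,1]$ such that, on $N_0$ and for $|y|\ge L_0$,
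\begin{equation}\label{eq:sign}
\operatorname{sign}(y)(1+\gamma-t)\ge c_0(1+t),\qquad -\ell\ge c_0(1+|y|).
\end{equation}
Since $2|d_\gamma R_1|\le c_0|R_2|+|y||d|^2/c_0$, it follows from \eqref{eq:D2} that
\begin{equation}\label{eq:Qtail}
Q\ge c_0W-C_0(1+|y|)|d|^2\qquad\text{for }|y|\ge L_0 .
\end{equation}
Let $K_L=\{x:|z(x)|\le L\}$. If $L>L_0$ and $\varphi$ is close enough to $\varphi_0$, then all of $K_L$ is feasible and, by monotonicity of $y$, we have $|y|\ge L_0$ at every feasible point outside $K_L$. Write $\Lambda(\varphi)=kP_k\ell$. A subscript $i$ denotes evaluation at $x_i$.

\begin{lem}\label{lem:concave}
For every sufficiently small open ball $N$ around $\varphi_0$ there are $c,\delta>0$, not depending on the sequence, and open convex sets $\cC_k\subset N$ such that, for large $k$:
\begin{enumerate}
\item every parameter with $\gamma\le\gamma^*$ and log-likelihood at least $k(\ell^*-\delta)$ belongs to $\cC_k$;
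\item on $\cC_k$, for all $d$,
\begin{equation}\label{eq:strong}
-D^2\Lambda\ge c\sum_{i\le k}(|d|^2+W_i);
\end{equation}
\item on $\cC_k$, the sum $\sum_iQ_i$ remains nonnegative when the $\lceil\sqrt k\rceil$ largest observations are omitted.
\end{enumerate}
\end{lem}

\begin{proof}
We first work at $\varphi_0$ with $|d|=1$. By \eqref{eq:Qtail},
\[
f_L(d)=G[Q\one_{K_L}]-C_0G[(1+|z|)\one_{K_L^c}]
\]
is nondecreasing in $L\ge L_0$, with limit $GQ\in(-\infty,\infty]$. We claim that $GQ>0$. This is clear from \eqref{eq:Qtail} if $GW=\infty$, so let $GW<\infty$. For a compact feasible interval $[x_-,x_+]$, differentiation under the integral gives
\begin{equation}\label{eq:bartlett}
\int_{x_-}^{x_+}D\ell\dd G=\big[De^{-t}\big]_{x_-}^{x_+},\qquad
\int_{x_-}^{x_+}Q\dd G=\int_{x_-}^{x_+}(D\ell)^2\dd G-\big[D^2e^{-t}\big]_{x_-}^{x_+}.
\end{equation}
Here $De^{-t}=-te^{-t}B$ and $D^2e^{-t}=te^{-t}\{(t-1)B^2+2R_2\}$. Both are bounded in modulus by $C(1+|y|)$ times $te^{-t}(1+t)(1+|R_2|)$. The last function is integrable in $y$, because $\mathrm dG=te^{-t}\dd y$. As $1/(1+|y|)$ is not integrable at either end, the boundary terms tend to zero along suitable sequences $y\to\pm\infty$. Hence $GQ=G(D\ell)^2$. If this were zero, $te^{-t}B$ would be constant in $x$ and so identically zero, which forces $d=0$. The claim follows.

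The functions $f_L$ are continuous and the unit sphere is compact. So there is $c_1>0$ with $f_L\ge4c_1$ for all large $L$. Put $\varepsilon=c_1/C_0$, and fix such an $L>L_0$ for which $K=K_L$ also satisfies $G[-\ell_{\theta_0}\one_{K^c}]<c_0\varepsilon/4$. By (D1), if $N$ is small and $k$ is large, then throughout $N$
\[
P_k[Q\one_K]\ge3c_1|d|^2,\qquad P_k[\ell\one_K]\le G[\ell_{\theta_0}\one_K]+c_0\varepsilon/4 .
\]
Define
\[
\cC_k=\big\{\varphi\in N:\ \text{all $x_i$ are feasible and }P_k[(1+|y|)\one_{K^c}]<\varepsilon\big\}.
\]
This set is open. It is convex because $|y|$ is an integral of the convex functions $\varphi\mapsto1/(s+\gamma v)$. On $\cC_k$, \eqref{eq:Qtail} gives
\[
P_kQ\ge2c_1|d|^2+c_0P_k[W\one_{K^c}].
\]
Since $W\le C|d|^2$ on $K$, (b) follows. The same computation applies when observations outside $K$ are omitted. The $\lceil\sqrt k\rceil$ largest lie outside $K$ by (D1), which proves (c).

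For (a), take $\delta\le c_0\varepsilon/4$ as in Lemma~\ref{lem:wald}. A parameter as in (a) lies in $N$, and by \eqref{eq:sign}
\[
c_0P_k[(1+|y|)\one_{K^c}]\le P_k[\ell\one_K]-P_k\ell\le G[-\ell_{\theta_0}\one_{K^c}]+c_0\varepsilon/2<c_0\varepsilon .\qedhere
\]
\end{proof}

The function $\Lambda$ is continuous from the closure of $N$ to $[-\infty,\infty)$. Lemmas~\ref{lem:wald} and~\ref{lem:concave} therefore show that the likelihood has a unique maximiser $\wh\varphi$ on $\{\gamma\le\gamma^*\}$, that $\wh\varphi\in\cC_k$ is a stationary point, and that $\wh\varphi\to\varphi_0$. The eigenvalues of $J=-\nabla^2\Lambda(\wh\varphi)$ are at least $ck$. This proves Theorem~\ref{theo:contraction}(a).

We also need an upper bound on $J$. Along a sequence $\varphi_k\to\varphi_0$, call a function $f$ of $(\varphi_k,x)$ \emph{uniformly integrable} if it stays bounded on each $K_L$ and
\[
\lim_{L\to\infty}\limsup_kP_k[|f|\one_{K_L^c}]=0.
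\]
Then $\sum_i|f_i|=O(k)$, and the sum over any $o(k)$ indices is $o(k)$. Let
\[
u_s=\int_0^x\frac{\dd v}{(s+\gamma v)^2},\qquad u_\gamma=\int_0^x\frac{v\dd v}{(s+\gamma v)^2}\ge0,\qquad Y=(1+t)(1+|u_s|+u_\gamma).
\]
We have $y=su_s+\gamma u_\gamma$, $1/(s+\gamma x)=1/s-\gamma u_s$ and $x/(s+\gamma x)=su_s$.

\begin{lem}\label{lem:stationary}
Let $\varphi_k\to\varphi_0$ be stationary points of $\Lambda$. Then $Y$ is uniformly integrable and $\varphi_k=\wh\varphi$ for large $k$. Moreover $\|J\|=o(k^2)$.
\end{lem}

\begin{proof}
By \eqref{eq:D1}, the likelihood equations for $s$ and $\gamma$ are
\[
P_k[(1+\gamma-t)u_s-1/s]=0,\qquad P_k[(1+\gamma-t)u_\gamma-y]=0 .
\]
By (D1) and \eqref{eq:bartlett}, the contributions of $K_L$ converge to the increments over $K_L$ of $-te^{-t}u_s$ and $-te^{-t}u_\gamma$ at $\varphi_0$. There $u_s=(1-t^{\gamma_0})/\gamma_0$ and $u_\gamma\le|yu_s|$. As $\gamma_0>-1$, these increments vanish as $L\to\infty$. So the contributions of $K_L^c$ vanish when $k\to\infty$ and then $L\to\infty$.

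By \eqref{eq:sign}, $(1+\gamma-t)u_s\ge c_0(1+t)|u_s|$ in both tails, and $|u_s|$ is bounded away from zero there. The first equation thus shows that $(1+t)(1+|u_s|)$ is uniformly integrable.

On the side $\gamma x\ge0$ we have $s+\gamma v\ge\frac23(1+\gamma_0v)$ and $|v|/(s+\gamma v)\le|y(v)|$ for $v$ between $0$ and $x$. Hence
\begin{equation}\label{eq:free}
|y|\le\tfrac32|z|,\qquad u_\gamma\le y^2/2\qquad(\gamma x\ge0,\ \varphi\in N_0).
\end{equation}
By (D2), $(1+t)(|y|+u_\gamma)$ is uniformly integrable on this side. On the side $\gamma x<0$ we have $|y|\le s|u_s|$, so $y$ is uniformly integrable there too. In the second equation, the only remaining tail term is $(1+\gamma-t)u_\gamma$ on $\{\gamma x<0\}\setminus K_L$. It has constant sign and modulus at least $c_0(1+t)u_\gamma$. Hence $Y$ is uniformly integrable.

Since $|\ell|\le CY$, we get $\Lambda(\varphi_k)/k\to\ell^*$. Thus $\varphi_k\in\cC_k$, and $\varphi_k=\wh\varphi$ by strict concavity. Finally, between $0$ and $x$ we have $|r|\le C|d|(1+|u_s|)$, and the integral of $|r(v)|/(s+\gamma v)$ is at most $|d|(|u_s|+u_\gamma)$. So $|Q|\le CY^2|d|^2$ and
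\[
\|J\|\le C\max_iY_i\sum_iY_i=o(k^2).\qedhere
\]
\end{proof}

\subsection{Local shape of the likelihood}

Let $\cS_k=\{\varphi\in\cC_k:\Lambda(\varphi)\ge\Lambda(\wh\varphi)-\sqrt k\}$. By Lemmas~\ref{lem:wald} and~\ref{lem:concave}, this is a compact subset of $\cC_k$ that shrinks to $\varphi_0$. The function $r$ is monotone between $0$ and $x$, so its modulus there is bounded by
\[
\varrho=|d|+\max(|r(0)|,|r(x)|).
\]

\begin{lem}\label{lem:self}
On $\cS_k$ we have $|D^3\Lambda|\le\kappa_k(-D^2\Lambda)^{3/2}$ for all $d$, where $\kappa_k=O(1)$. If $\gamma_0\ge0$, then $\kappa_k\to0$.
\end{lem}

\begin{proof}
Put $\zeta=\varrho+|B|\one_{\{x<0\}}$. We first show that
\begin{equation}\label{eq:third}
|D^3\ell|\le C\zeta(|d|^2+W).
\end{equation}
This is immediate for the first three terms of \eqref{eq:D3}, and for the last one if $x<0$. If $x\ge0$, use $|B|\le(1+y)\varrho$, $B^2+6|R_2|\le C(1+y)(|d|^2+|R_2|)$ and $t(1+y)^2\le C$.

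To bound $\zeta$, regard $r$ as a function $\tilde r$ of $w=y(v)$. Then $\tilde r'=d_\gamma-\gamma\tilde r$ and $R_2=\int_0^y\tilde r^2\dd w$. Fix $L\ge1$ and put $\gamma_-=\max(-\gamma,0)$. If $x\ge0$, the differential equation gives
\[
|\tilde r(y)|\le e^{\gamma_-L}\big(|\tilde r(w)|+L|d|\big),\qquad (y-L)_+\le w\le y .
\]
Take $w=0$ if $y\le L$, and otherwise average the square over $[y-L,y]$. This yields
\begin{equation}\label{eq:zeta}
\zeta^2\le Ce^{2\gamma_-L}\,W/L+C_L|d|^2,
\end{equation}
with $C$ independent of $L$. If $-L\le y<0$, then $\zeta\le C_L|d|$. If $y<-L$, averaging over $[y,y+1]$ gives $\tilde r(y)^2\le C(|R_2|+|d|^2)$. In this case $t\ge e^{L-1}$ and $B^2+|R_2|\le W/t$. So \eqref{eq:zeta} holds in all cases.

By \eqref{eq:strong}, $\max_i\zeta_i^2\le C(e^{2\gamma_-L}/L+C_L/k)(-D^2\Lambda)$. Summing \eqref{eq:third} and using \eqref{eq:strong} again, we obtain the inequality of the lemma with
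\[
\kappa_k^2\le C\sup_{\cS_k}\big(e^{2\gamma_-L}/L+C_L/k\big).
\]
The choice $L=1$ gives $\kappa_k=O(1)$. If $\gamma_0\ge0$, then $\sup_{\cS_k}\gamma_-\to0$. Hence $\limsup\kappa_k^2\le C/L$ for every $L$.
\end{proof}

Let $TT^\top=J^{-1}$, so that $\|T\|=O(k^{-1/2})$ and $\|T^{-1}\|=o(k)$. Define the log-concave function
\[
f_k(v)=\exp\{\Lambda(\wh\varphi+Tv)-\Lambda(\wh\varphi)\}\,\one\{\wh\varphi+Tv\in\cC_k\}.
\]
For a unit vector $v$ put $H(u)=-\log f_k(uv)$. Then $H(0)=H'(0)=0$ and $H''(0)=1$. As long as $\wh\varphi+uTv\in\cS_k$, Lemma~\ref{lem:self} gives $|\{(H'')^{-1/2}\}'|\le\kappa_k/2$. Hence
\begin{equation}\label{eq:ray}
(1+\kappa_ku/2)^{-2}\le H''(u)\le(1-\kappa_ku/2)^{-2},\qquad 0\le u\le\min(1/\kappa_k,k^{1/4}/2).
\end{equation}
Indeed, in this range the bound gives $H(u)\le2u^2<\sqrt k$, so the ray cannot leave $\cS_k$. By \eqref{eq:ray} and convexity of $H$, there are $u_0,c,C>0$ with
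\begin{equation}\label{eq:dominate}
f_k(v)\ge e^{-2|v|^2}\quad(|v|\le u_0),\qquad f_k(v)\le Ce^{-c|v|}\quad(v\in\R^3).
\end{equation}
If $\gamma_0\ge0$, \eqref{eq:ray} also shows that
\begin{equation}\label{eq:gauss}
f_k(v)\to e^{-|v|^2/2}\qquad\text{for every }v .
\end{equation}

Now let $\gamma_0<0$. Order the data as $x_1\ge x_2\ge\cdots$. The endpoint is $\omega=-s/\gamma$. Because $\wh\varphi$ is stationary, $\wh\tau$ and $\lambda_i=\wh\tau/(\wh\omega-x_i)$ can be computed in the coordinates $\varphi$. Choose $T$ with $T^\top\nabla\omega(\wh\varphi)=(\wh\tau,0,0)^\top$. Put $\beta(\gamma)=-1/\gamma-1$ and $\wh\beta=\beta(\wh\gamma)$. Let $h(u)=\log(1+u)-u+u^2/2$ for $u>-1$, and $h(u)=-\infty$ otherwise.

\begin{lem}\label{lem:negative}
Let $\gamma_0<0$. At $\wh\varphi$, uniformly in $d$,
\begin{equation}\label{eq:Jsplit}
d^\top Jd=\wh\beta\sum_{i\le k}r(x_i)^2+O(k|d|^2).
\end{equation}
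Moreover $\sum_{i\le k}\lambda_i^2=O(1)$ and $\limsup\beta\sum_{i\le\lceil\sqrt k\rceil}\lambda_i^2\le1$. Along any subsequence on which $\lambda_i\to\lambda_i^*$ for each $i$,
\begin{equation}\label{eq:limit}
f_k(v)\to\exp\Big\{-\frac{|v|^2}2+\beta\sum_{i\ge1}h(\lambda_i^*v_1)\Big\}\qquad\text{whenever }1+\lambda_1^*v_1\ne0 .
\end{equation}
\end{lem}

\begin{proof}
Write $\ell=\wh\beta\log(s+\gamma x)+\tilde\ell$, where
\[
\tilde\ell=\eta-(1+\wh\beta)\log s+(\beta(\gamma)-\wh\beta)\gamma y-t .
\]
Since $\gamma y=\log(s+\gamma x)-\log s$, we have $|D^j(\gamma y)|\le C\varrho^j$ for $1\le j\le3$. Also $|D^jt|\le Ct(1+|y|)^3\varrho^j$. For $x\ge0$ we have $\varrho\le C|d|e^{|\gamma|y}$, so that $t(1+y)^3\varrho\le C|d|$, because $|\gamma|$ is bounded away from $1$. For $x<0$ we have $\varrho\le C|d|$. With $Z=1+|y|+t(1+|y|)^3\one_{\{x<0\}}$, it follows that
\begin{align}
|D^2\tilde\ell|&\le C|d|(\varrho+Z|d|)\le C(Y+Z)|d|^2&&\text{at }\wh\varphi,\label{eq:tilde2}\\
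|D^3\tilde\ell|&\le C|d|(\varrho^2+Z|d|^2)+C|\gamma-\wh\gamma|\varrho^3&&\text{on }N_0.\label{eq:tilde3}
\end{align}
At $\wh\varphi$ the function $Y+Z$ is uniformly integrable, by Lemma~\ref{lem:stationary}, \eqref{eq:free} and (D2). As $Q=\wh\beta r(x)^2-D^2\tilde\ell$, \eqref{eq:tilde2} proves \eqref{eq:Jsplit}.

Fix $v$, and let $d=Tv$ and $r_i=r(x_i)$ at $\wh\varphi$. Then $|d|=O(k^{-1/2})$, and $\sum r_i^2=O(1)$ by \eqref{eq:Jsplit}. Differentiating $\log(s+\gamma x)=\log(-\gamma)+\log(\omega-x)$ gives
\begin{equation}\label{eq:rlambda}
r_i=\lambda_iv_1+d_\gamma/\wh\gamma=\lambda_iv_1+O(k^{-1/2}).
\end{equation}
Take $v=(1,0,0)$. Then \eqref{eq:rlambda} gives $\sum\lambda_i^2=O(1)$. With $j=\lceil\sqrt k\rceil$, \eqref{eq:rlambda}, \eqref{eq:tilde2} and Lemma~\ref{lem:concave}(c) give
\[
\wh\beta\sum_{i\le j}\lambda_i^2=\sum_{i\le j}Q_i+o(1)\le d^\top Jd+o(1)=1+o(1).
\]

It remains to prove \eqref{eq:limit}. If $1+\lambda_1^*v_1<0$, then eventually $1+r_1<0$, so $x_1$ is not feasible at $\wh\varphi+d$ and $f_k(v)=0$. If $1+\lambda_1^*v_1>0$, all the $1+r_i$ are bounded away from $0$ and $\infty$. At $\wh\varphi+ud$, $0\le u\le1$, the value $r_i$ becomes $r_i/(1+ur_i)$, and $\gamma y_i$ changes by $O(1)$. So $\sum\varrho_i^2=O(1)$ and $\sum Z_i=O(k)$ along this segment. By \eqref{eq:tilde3}, $\sum|D^3\tilde\ell_i|=O(k^{-1/2})$. Expanding $\sum\tilde\ell_i$ to second order and keeping the logarithms exact, we get
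\[
\Lambda(\wh\varphi+d)-\Lambda(\wh\varphi)=-|v|^2/2+\wh\beta\sum_{i\le k}h(r_i)+o(1).
\]
The right side is bounded, so $\wh\varphi+d\in\cC_k$ by Lemma~\ref{lem:concave}(a). Since $h'(u)=u^2/(1+u)$, replacing $r_i$ by $\lambda_iv_1$ changes the sum by $O(k^{-1/2})$. Finally $|h(u)|\le C|u|^3$ in the relevant range, and $\sum_{i>l}\lambda_i^3\le Cl^{-1/2}$ by monotonicity of $\lambda_i$. We may therefore pass to the limit term by term.
\end{proof}

\subsection{Proofs of Theorems \ref{theo:contraction}--\ref{theo:negative} and of the corollaries}\label{sec:main}

By (D3) and Condition~\ref{cond:prior}(a), the prior density of $\varphi$ converges to a constant $\pi_0>0$ along every sequence tending to $\varphi_0$. We choose $N$ so small that this density lies in $[\pi_0/2,2\pi_0]$ on $N$ for large $k$. Write $\Psi$ for the posterior.

\begin{proof}[Proof of Theorem~\ref{theo:contraction}(b)]
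By \eqref{eq:dominate} and $\|J\|=o(k^2)$, the integral of likelihood times prior over $\cC_k$ is at least $ck^{-3}e^{\Lambda(\wh\varphi)}\ge e^{k\ell^*-o(k)}$. By Lemma~\ref{lem:concave}(a), the rest of $\{\gamma\le\gamma^*\}$ contributes at most $e^{k(\ell^*-\delta)}$. Enlarging $\gamma^*$ changes only $\delta$, so this covers a prior with bounded shape support.

In the other case let $\gamma>\gamma^*>0$, and let $x_-<x_{\min}$ be the lower endpoint of $g_\theta$. With $t=(1+\gamma(x-\mu)/\sigma)^{-1/\gamma}$,
\[
g_\theta(x)=\frac{te^{-t}}{\gamma(x-x_-)}\le\frac1{\gamma^*(x-x_{\min})},\qquad x>x_{\min}.
\]
The remaining factor $g_\theta(x_{\min})$ integrates to one over $\mu$, and $\pi_{\rm loc}$ is bounded. By (D3), the region $\{\gamma>\gamma^*\}$ contributes at most $C(\gamma^*)^{1-k}e^{C_1k}$. This is below $e^{k(\ell^*-1)}$ when $\gamma^*$ is large. In both cases the posterior is proper and
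\begin{equation}\label{eq:outside}
\Psi(\cC_k^c)\le e^{-c'k}
\end{equation}
for a constant $c'>0$ that does not depend on the sequence.

Conditionally on $\cC_k$, the posterior density of $\varphi$ is at most four times the density proportional to $e^\Lambda\one_{\cC_k}$. By \eqref{eq:strong}, $\Lambda(\varphi)+ck|\varphi-\wh\varphi|^2/2$ is nonincreasing along rays from $\wh\varphi$. Under the latter density, $\sqrt{ck}\,|\varphi-\wh\varphi|$ is therefore stochastically smaller than the norm of a standard normal vector in $\R^3$. Since $\theta$ is a Lipschitz function of $\varphi$ on $N$, this and \eqref{eq:outside} prove the claim.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{theo:bvm} and~\ref{theo:negative} and Corollary~\ref{cor:levels}]
It is enough to argue along subsequences. If $\gamma_0<0$, we may thus assume that $\lambda_i\to\lambda_i^*$ for each $i$. Let $f$ be the limit in \eqref{eq:gauss} or \eqref{eq:limit}. By \eqref{eq:dominate}, \eqref{eq:outside} and dominated convergence, the posterior law of $v=T^{-1}(\varphi-\wh\varphi)$ converges in total variation to the law with density proportional to $f$.

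We next change coordinates. Let $\chi$ be any smooth diffeomorphism defined near $\varphi_0$. As $\wh\varphi$ is stationary, $\chi'(\wh\varphi)T$ is a square root of the inverse observed information for the parameter $\chi(\varphi)$. The corresponding standardised parameter is
\[
\chi_k(v)=T^{-1}\chi'(\wh\varphi)^{-1}\{\chi(\wh\varphi+Tv)-\chi(\wh\varphi)\}.
\]
We have $\chi_k(0)=0$. On compact sets the derivative of $\chi_k$ differs from the identity by $O(\|T^{-1}\|\|T\|^2)=o(1)$; this is where Lemma~\ref{lem:stationary} is essential. Approximating $f$ in $L^1$ by continuous functions with compact support and changing variables, we see that $\chi_k(v)$ has the same limit in total variation as $v$.

For $\gamma_0\ge0$, the choice $\chi=\theta$ proves Theorem~\ref{theo:bvm}. The choice $\chi=(\gamma,q_p,\sigma)$, followed by marginalisation, proves Corollary~\ref{cor:levels}.

Let $\gamma_0<0$. The function \eqref{eq:H} equals
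\[
\exp\Big\{-\max\Big(1,\beta\sum_i\lambda_i^2\Big)\frac{v^2}2+\beta\sum_ih(\lambda_iv)\Big\}.
\]
With the sums taken over $i\le\lceil\sqrt k\rceil$, Lemma~\ref{lem:negative} shows that it converges to $f(v,0,0)$, except possibly at one point. These functions are log-concave with maximum $1$ at $0$, and their limit is below $1$ for small $v\neq0$. They are therefore dominated by $Ce^{-c|v|}$ and converge in $L^1$. This proves Theorem~\ref{theo:negative}(a).

If $\lambda_1^*=0$, the limit law is standard normal. If $\lambda_1^*>0$, it is absolutely continuous and vanishes on a half-space. It then has positive distance from the set of normal laws, because that set, with degenerate laws included, is weakly closed. So along a regular sequence, if one of the three quantities in Theorem~\ref{theo:negative}(b) tends to zero, all three do. Lemma~\ref{lem:regular} and the subsequence criterion for convergence in probability complete the proof.
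\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
Since $|A|$ is regularly varying, $k$ is at most a power of $m$, which gives \eqref{eq:range}. Under the present hypotheses, \citet[Proposition 2.1, Theorems 2.1 and 2.2]{dombry2019} prove two facts. First, the log-likelihood is finite, and its Hessian divided by $k$ is $-I_0+o_p(1)$, uniformly on each ball of radius $R/\sqrt k$ around $\theta_0$, with probability tending to one. Second, $S_k=O_p(1)$ and the likelihood equations have a root $\theta_0+k^{-1/2}(I_0^{-1}S_k+o_p(1))$.

By Lemma~\ref{lem:stationary}, this root is the MLE with probability tending to one. If $\gamma_0<0$ and $\lambda_1\ge\varepsilon$, then \eqref{eq:rlambda} with $v=(-2/\varepsilon,0,0)$ gives a point of zero likelihood within $O(k^{-1/2})$ of the MLE. By the first fact, $\lambda_1=o_p(1)$. Theorems~\ref{theo:bvm} and~\ref{theo:negative}(b) now give the normal approximation, and the two facts identify its mean and covariance.
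\end{proof}

\subsection{Proof of Theorem \ref{theo:examples}}

By Lemma~\ref{lem:regular}, the deterministic estimates above hold in probability. Put $\iota=1$ in case (a) and $\iota=-1$ in case (b). In both cases
\[
w_i:=m^{-\gamma_0}|M_{m,i}|=U_i^{-\gamma_0},\qquad U_i=\iota m(e^{\iota E_{m,i}/m}-1),
\]
and $w_i=c_m(1+\gamma_0x_i)$ with deterministic $c_m\to1$. The moment $\E U_i^p$ equals $\Gamma(1+p)m^p\Gamma(m-p)/\Gamma(m)$ in (a), and $\Gamma(1+p)m^p\Gamma(m+1)/\Gamma(m+1+p)$ in (b). By Stirling's formula,
\begin{equation}\label{eq:moments}
\log\E U_i^p=\log\Gamma(1+p)+\iota\,\frac{p(p+1)}{2m}+O(m^{-2}),
\end{equation}
locally uniformly in $p>-1$. By analyticity the expansion may be differentiated.

\emph{Step 1: the likelihood equations.} Put $p=\gamma_0/\gamma$ and $\Delta=c_m(1-\gamma_0s/\gamma)$. Then $s+\gamma x_i$ is a positive multiple of $w_i-\Delta$, and $t_i=\varkappa(w_i-\Delta)^{-p/\gamma_0}$ for a parameter $\varkappa>0$. Up to a constant, $\ell=\log p+\log t-t-\log(w-\Delta)$. Let
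\[
\cK_\Delta(p)=\log P_k(w-\Delta)^{-p/\gamma_0}.
\]
For fixed $\Delta$, the maximum over $(\varkappa,p)$ is attained where $\varkappa=e^{-\cK_\Delta(p)}$ and
\begin{equation}\label{eq:peq}
\cK_\Delta'(p)-\cK_\Delta'(0)=1/p .
\end{equation}
Since $\partial_\Delta\ell=\gamma_0^{-1}(p+\gamma_0-pt)/(w-\Delta)$, at this point $\partial_\Delta\Lambda$ has the sign of $-\Phi(\Delta,p)/\gamma_0$, where, for $p$ near $1$,
\[
\Phi(\Delta,p)=\log\frac p{p+\gamma_0}+\cK_\Delta(p+\gamma_0)-\cK_\Delta(p)-\cK_\Delta(\gamma_0).
\]

\emph{Step 2: the fit with $\Delta=0$.} By Chebyshev's inequality, applied also to the derivatives in $p$, the functions $\cK_0$ and $\cK_0'$ differ from their population versions by $O_p(k^{-1/2})=o_p(1/m)$, uniformly on compact subsets of $[0,\infty)$.

In (a) we also need $\cK_0(\gamma_0)=\log P_kw^{-1}$. Put $q=-\gamma_0$ and $\alpha_k=k^{\max(1,2q)}\log k$. We have $\mathbb P(w_i^{-1}>u)\le u^{-1/q}$. Truncation of $w_i^{-1}$ at $k^q(\log k)^{1/4}$ gives
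\begin{equation}\label{eq:trunc}
\sum_iw_i^{-2}=O_p(\alpha_k),\qquad P_kw^{-1}-\E w_1^{-1}=O_p(\sqrt{\alpha_k}/k)=o_p(1/m).
\end{equation}

Let $\psi$ be the digamma function. At $p=1$, the function $\psi(1+p)-\psi(1)-1/p$ vanishes and has derivative $\pi^2/6$. By \eqref{eq:moments}, the solution $\tilde p$ of \eqref{eq:peq} with $\Delta=0$ therefore satisfies
\begin{align}
\tilde p&=1-\frac{6\iota+o_p(1)}{\pi^2m},\label{eq:ptilde}\\
\Phi(0,\tilde p)&=\log\frac{\Gamma(\tilde p+\gamma_0)}{\Gamma(\tilde p)\Gamma(1+\gamma_0)}+\frac{\iota\gamma_0+o_p(1)}m=\frac{\iota c_*+o_p(1)}m,\label{eq:Phi}
\end{align}
where
\[
c_*=\gamma_0-\frac6{\pi^2}\{\psi(1+\gamma_0)-\psi(1)\}.
\]
We have $c_*>0$, because $\psi$ is strictly concave and $\psi'(1)=\pi^2/6$.

In both examples $\iota/\gamma_0<0$. So, with probability tending to one, the gradient of $\Lambda$ at the restricted maximiser $\tilde\varphi$ is a positive multiple of $\nabla\Delta$. Also $\Lambda(\tilde\varphi)\ge\Lambda(\varphi_0)$, so $\tilde\varphi\in\cC_k$. Strict concavity gives $\nabla\Delta(\tilde\varphi)^\top(\wh\varphi-\tilde\varphi)>0$. Since $\{\Delta>0\}$ is the trace on $N$ of a half-space whose boundary contains $\tilde\varphi$, the MLE satisfies
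\begin{equation}\label{eq:Delta}
0<\wh\Delta<\min_iw_i .
\end{equation}

\emph{Step 3: comparison with the MLE.} At the MLE, $\wh p\to1$, \eqref{eq:peq} holds and $\Phi(\wh\Delta,\wh p)=0$. Consider the four functions
\begin{equation}\label{eq:four}
\log w,\qquad w^{-\wh p/\gamma_0},\qquad w^{-\wh p/\gamma_0}\log w,\qquad w^{-\wh p/\gamma_0-1}.
\end{equation}
Suppose that their empirical means change by $o_p(1/m)$ when $w$ is replaced by $w-\wh\Delta$. Then $\wh p$ has the expansion \eqref{eq:ptilde}. Comparing $\Phi(\wh\Delta,\wh p)=0$ with \eqref{eq:Phi} gives
\begin{equation}\label{eq:key}
\log P_k(w-\wh\Delta)^{-1}-\log P_kw^{-1}=\frac{\iota c_*+o_p(1)}m .
\end{equation}

\emph{Case (b).} The derivatives of the functions \eqref{eq:four} are bounded by $C(1+w^{-\wh p/\gamma_0-2})$. For $d=(0,1,0)$ we have $W\ge tu_s^2$. Moreover $1/(s+\gamma x)=1/s-\gamma u_s$, and $P_kt=1$ and $\varkappa\to1$ at the MLE. By \eqref{eq:strong},
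\[
P_k(w-\wh\Delta)^{-\wh p/\gamma_0-2}\le C(1+\|J\|/k).
\]
Since $\max_iU_i/\log k\to1$ in probability, \eqref{eq:Delta} gives $\wh\Delta=O_p((\log k)^{-\gamma_0})=o_p(1/m)$. Hence, for fixed $R$, \eqref{eq:key} holds on the event $\{\|J\|\le Rk\}$. Its left side is positive by \eqref{eq:Delta}, whereas $\iota c_*<0$. So that event has probability tending to zero, that is, $\|J\|/k\to\infty$ in probability.

By Theorem~\ref{theo:bvm}, the posterior law of $\sqrt k(\theta-\theta_0)$ gives mass $1-o_p(1)$ to a slab of width $o_p(1)$. The mass of such a slab under $\cN(h,I_0^{-1})$ is $o_p(1)$, uniformly in $h$. This proves (b).

\emph{Case (a).} Relabel the sample so that $w_1<w_2<\cdots$. The points $kU_i$ converge to a unit Poisson process on $(0,\infty)$. So $w_1$ and $w_2-w_1$ are of exact order $k^{-q}$ in probability, and the number of $w_i\le2w_1$ is $O_p(1)$. For the other points $w_i-w_1\ge w_i/2$. With \eqref{eq:trunc} this gives
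\begin{equation}\label{eq:rest}
\sum_{i\ge2}(w_i-w_1)^{-2}=O_p(\alpha_k).
\end{equation}
The functions \eqref{eq:four}, and also $1/w$, have derivatives bounded by $C(w^{-2}+w^C)$. By \eqref{eq:Delta} and \eqref{eq:rest}, the terms with $i\ge2$ change their empirical means by
\[
O_p(k^{-q}\alpha_k/k)=O_p(k^{-\min(q,1-q)}\log k)=o_p(1/m).
\]
By Lemma~\ref{lem:stationary}, $1/(w_1-\wh\Delta)\le C\max_iY_i=o_p(k)$. As $\wh p/q>1$ with probability tending to one, the term $i=1$ contributes $O_p(k^{-1}\log k)$ to the means of \eqref{eq:four}. Thus \eqref{eq:key} holds. In it $P_kw^{-1}\to\Gamma(1+\gamma_0)$ and $1/(kw_1)=o_p(1/m)$, so
\[
\frac1{w_1-\wh\Delta}=\{c_*\Gamma(1+\gamma_0)+o_p(1)\}\frac km .
\]
The assumption on $m$ gives $k\le\alpha_k=o(k^2/m^2)$. By \eqref{eq:rest}, $\sum_{i\ge2}\lambda_i^2=o_p(\lambda_1^2)$.

For $d=(0,1,0)$ we have $r(x_i)=D\omega/(\wh\omega-x_i)$, and \eqref{eq:Jsplit} gives $d^\top Jd=\beta r(x_1)^2(1+o_p(1))$. By the Cauchy--Schwarz inequality $\wh\tau^2\ge(D\omega)^2/d^\top Jd$, so $\beta\lambda_1^2\ge1-o_p(1)$. The reverse inequality is in Lemma~\ref{lem:negative}. Hence the only limit is $\lambda^*=(\beta^{-1/2},0,0,\dots)$.

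Finally, apply the argument of Section~\ref{sec:main} with $\chi=(\omega,\gamma,\sigma)$. The posterior law of $v_1=(\omega-\wh\omega)/\wh\tau$ converges in total variation to the law with density proportional to $(1+v/\sqrt\beta)_+^\beta e^{-\sqrt\beta v}$. The variable in the statement equals $\beta(1+\lambda_1v_1)$. Its limit is therefore the gamma law with shape $\beta+1=-1/\gamma_0$ and unit rate. \qed

\begin{thebibliography}{99}\small

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 384--414.

\bibitem[Belzile and Davison(2026)]{belzile2026}
Belzile, L. R. and A. C. Davison (2026). How long should a block be? arXiv:2605.12760.

\bibitem[Bochkina and Green(2014)]{bochkina2014}
Bochkina, N. A. and P. J. Green (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Ann. Statist.} 42, 1850--1878.

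\bibitem[Brunel(2026)]{brunel2026}
Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.

\bibitem[Carl et al.(2025)]{carl2025}
Carl, D. L., S. A. Padoan and S. Rizzelli (2025). Asymptotic theory for the likelihood-based block maxima method in time series. arXiv:2506.17448.

\bibitem[Chen(1985)]{chen1985}
Chen, C.-F. (1985). On asymptotic normality of limiting density functions with Bayesian implications. \emph{J. R. Stat. Soc. B} 47, 540--546.

\bibitem[Coles(2001)]{coles2001}
Coles, S. (2001). \emph{An Introduction to Statistical Modeling of Extreme Values}. Springer.

\bibitem[de Haan and Ferreira(2006)]{dehaan2006}
de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Dombry(2015)]{dombry2015}
Dombry, C. (2015). Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. \emph{Bernoulli} 21, 420--436.

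\bibitem[Dombry and Ferreira(2019)]{dombry2019}
Dombry, C. and A. Ferreira (2019). Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli} 25, 1690--1723. Numbering as in arXiv:1705.00465.

\bibitem[Hall and Wang(2005)]{hall2005}
Hall, P. and J. Z. Wang (2005). Bayesian likelihood methods for estimating the end point of a distribution. \emph{J. R. Stat. Soc. B} 67, 717--729.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov1981}
Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Kleijn and van der Vaart(2012)]{kleijn2012}
Kleijn, B. J. K. and A. W. van der Vaart (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electron. J. Stat.} 6, 354--381.

\bibitem[Miller(2021)]{miller2021}
Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22(168), 1--53.

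\bibitem[Nesterov and Nemirovskii(1994)]{nesterov1994}
Nesterov, Y. and A. Nemirovskii (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

\bibitem[Northrop and Attalides(2016)]{northrop2016}
Northrop, P. J. and N. Attalides (2016). Posterior propriety in Bayesian extreme value analyses using reference priors. \emph{Statist. Sinica} 26, 721--743.

\bibitem[Padoan and Rizzelli(2024)]{padoan2024}
Padoan, S. A. and S. Rizzelli (2024). Empirical Bayes inference for the block maxima method. \emph{Bernoulli} 30, 2154--2184. Statements and numbering as in arXiv:2204.04981, April 2022.

\bibitem[Smith(1985)]{smith1985}
Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.

\bibitem[Zhang and Shaby(2021)]{zhang2021}
Zhang, L. and B. A. Shaby (2021). Asymptotic posterior normality of the generalized extreme value distribution. arXiv:2103.05747.

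\end{thebibliography}

\end{document}
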